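# Clustering and Its Phase Transition in Weight-Tied Random Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformer whose layers share their weights moves its tokens along a flow on the sphere. When the weight matrices are the identity and the dimension is high, the tokens are known to merge exponentially fast, and their inner products follow an explicit curve. Geshkovski, Letrouit, Polyanskiy and Rigollet asked whether these conclusions extend to random query, key and value matrices. We prove that they do, at every fixed temperature, when the matrices are normalized to have bounded operator norm. With high probability over Gaussian value matrices, every prompt that lies in a hemisphere with a margin collapses to one cluster at an essentially optimal exponential rate. The bound holds at all depths, for any number of tokens, for multi-head attention, and simultaneously for all bounded query and key matrices. For random prompts we also identify the limiting curve and prove convergence to it uniformly in depth. With independent Ginibre matrices the curve is $(I_0(2t)-1)/(I_0(2t)+n-1)$, whatever the temperature.

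## 1 INTRODUCTION

Transformers (Vaswani et al., 2017) process a prompt by repeatedly mixing its tokens through self-attention. In models such as ALBERT (Lan et al., 2020), all layers use the same weights. If depth is read as time, the $n$ normalized tokens become interacting particles on the sphere $\mathbb S^{d-1}$, driven by query, key and value matrices $(Q,K,V)$.

In deep attention stacks the tokens tend to become indistinguishable. This is called clustering, over-smoothing or rank collapse. Geshkovski et al. (2025, Section 6) describe it precisely for $Q=K=V=I$ and large $d$: a random prompt collapses exponentially fast, and all pairwise inner products stay near one deterministic curve. That curve locates the transition between the unclustered and the clustered phase. Their simulations show the same picture for random $(Q,K,V)$, and they pose the extension to random matrices as an open problem. They also leave multi-head attention open. This paper treats both questions.

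Proofs of clustering usually rely on a gradient structure or on an invariant hemisphere. A Gaussian value matrix provides neither. It is not symmetric, half of its spectrum is repulsive, and its spectral gap vanishes as $d$ grows. Analyses of random initialization do not apply either, since they draw new weights at every layer. Finally, a large-$d$ limit on a bounded time interval cannot exclude that the tokens separate again later.

Our proof rests on three observations. First, distances between tokens shrink as fast as an unnormalized token grows, so it suffices to prove growth. Second, up to depth $c\log d$ the tokens remain close to combinations of short products of value matrices applied to the prompt, whatever the attention weights are. On such vectors the value matrices act like isometries, and $V$ has an approximate left eigenvector with eigenvalue near $1$. Together these facts force growth. Third, growth that lasts until depth $\log^2 d$ lasts forever, because the spectrum of $V$ can be split at a cost polynomial in $d$.

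### 1.1 Related Work

**Tied deterministic weights.** Geshkovski et al. (2023) relate the clusters of unnormalized attention to the spectrum of $V$. On the sphere with identity weights, almost every prompt collapses when $d\ge3$ (Markdahl et al., 2018; Criscitiello et al., 2024). For $V=I$, exponential rates follow from the cone-collapse argument of Geshkovski et al. (2025). Karagodin et al. (2024) treat causal attention with $V=I$. Abella et al. (2024) treat several heads with identity values, and causal attention with symmetric $V$ when the prompt lies in a hemisphere centered at the leading eigenvector. Other value matrices have been studied under a gradient structure (Burger et al., 2025) or at diverging inverse temperature (Bruno et al., 2025). In general several clusters can be stable (Altafini, 2025; Yi, 2026).

**Untied random weights.** Rank collapse in pure attention was identified by Dong et al. (2021) and studied at random initialization by Noci et al. (2022). Fedorov et al. (2026) and Koubbi et al. (2026) derive diffusion limits and analyze their clustering. These limits require weights that are independent across layers.

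**Tied random weights.** Repeated multiplication by one Gaussian matrix can be analyzed by conditioning on the directions already used (Bayati and Montanari, 2011; Bolthausen, 2014). Allen-Zhu et al. (2019) and Ling et al. (2023, Lemma 4) use a non-asymptotic Gram–Schmidt form of this argument for recurrent networks and deep equilibrium models. Our Lemma 2 is a version of it. The Bessel function in our curve is known from linear differential equations with random couplings (Chalker and Mehlig, 1998; Erdős et al., 2018).

### 1.2 Contributions

1. We prove exponential collapse at all depths for Ginibre, factorized Gaussian, Wigner and Wishart value matrices (Theorem 2). The first two ensembles may have several heads. The query and key matrices may be chosen adversarially after seeing the values.
2. We determine the phase-transition curve for random prompts and prove convergence to it uniformly in depth (Theorem 3). This covers independent $(Q,K,V)$ as well as $V=Q^\top K$, and it recovers the known curve for identity weights.
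3. We give a deterministic condition under which information about a finite range of depths implies collapse at all depths (Theorem 1). It requires no symmetry, contraction or spectral gap of constant size.

## 2 PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $I_0,I_1$ for the modified Bessel functions. We fix a number of heads $H$, a bound $B>0$, and $\varepsilon\in(0,1)$. The positive constants $c,C$ depend only on these and may change from line to line. The dimension $d$ is always larger than such a constant. We set
$$M=9H,\quad \kappa=e^{-2B},\quad T_0=\frac{\log d}{40M},\quad T=\log^2d,\quad \ell=\lceil\log^4d\rceil,\quad \xi=d^{-1/4}.$$

### 2.1 Problem Setup

We use the multi-head model of Geshkovski et al. (2025). The tokens $x_1,\dots,x_n\in\mathbb S^{d-1}$, with $n\ge2$, evolve by
$$\dot x_i=F_i-\lambda_ix_i,\qquad F_i=\sum_{h=1}^HV_hy_i^h,\qquad \lambda_i=\langle x_i,F_i\rangle, \tag{1}$$
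where
$$y_i^h=\sum_ja_{ij}^hx_j,\qquad a_{ij}^h=\frac{\exp(x_i^\top A_hx_j)}{\sum_k\exp(x_i^\top A_hx_k)}.$$
Here $A_h=\beta Q_h^\top K_h$ and $\beta$ is the inverse temperature. We allow $A_h$ to depend continuously on $t$, and we assume $\|A_h(t)\|\le B$. We write $V=\sum_hV_h$.

**Assumption 1** (Random values). The value matrices follow one of these laws.

- **(G)** The $V_h$ are independent, with i.i.d. $\mathcal N(0,1/(Hd))$ entries.
- **(P)** $V_h=O_hU_h$ with $O_h\in\mathbb R^{d\times p}$, $U_h\in\mathbb R^{p\times d}$ and $d/H\le p\le d$. All entries are independent, with law $\mathcal N(0,1/(Hd))$ in $O_h$ and $\mathcal N(0,1/p)$ in $U_h$.
- **(S)** $H=1$, and $V$ is the Wigner matrix $(G+G^\top)/\sqrt8$, the Wishart matrix $GG^\top/4$, or $I$. Here $G\in\mathbb R^{d\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries.

Case (P) with $p=d/H$ is the usual output–value factorization. Multiplying all $V_h$ by a positive number only rescales time. In case (S), let $\nu$ be the limiting spectral law. It has density $\frac2\pi\sqrt{1-x^2}$ on $[-1,1]$ for Wigner, density $\frac2\pi\sqrt{(1-x)/x}$ on $[0,1]$ for Wishart, and is the point mass at $1$ for $I$.

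**Assumption 2** (Prompts). The initial tokens belong to a set $\mathcal X\subset\mathbb S^{d-1}$ that is independent of the $V_h$ and has $|\mathcal X|\le\exp(d^{1/4})$.

One may think of $\mathcal X$ as all embedded word–position pairs. Let $u_0$ be the point of $\operatorname{conv}\{x_i(0)\}$ closest to the origin, and call $\gamma=\|u_0\|$ the *margin* of the prompt. Then $\langle u_0,x_i(0)\rangle\ge\gamma^2$ for all $i$. The margin is positive exactly when the prompt lies in an open hemisphere.

### 2.2 Distances and Growth

Let $\bar x=\frac1n\sum_jx_j$, and define
$$D=\max_{i,j}\|x_i-x_j\|,\qquad v=\frac1n\sum_j\|x_j-\bar x\|^2,\qquad r(t)=\exp\int_0^t\lambda_1,\qquad Y=rx_1.$$

**Lemma 1.** If $\sum_h\|V_h\|\le M$, the following hold.

(i) $\|y_i^h\|\le1-\kappa v/2$.

(ii) $\|x_i(t)-x_j(t)\|\le2\exp\int_0^t\big(Cv-\tfrac12(\lambda_i+\lambda_j)\big)$.

(iii) $|\lambda_i-\lambda_j|\le2MD$, and $r(t)D(t)\le2\exp\big(C\int_0^tD\big)$.

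(iv) $\dot Y=VY+f$ with $\|f\|\le MrD$.

So as long as $\int D$ stays bounded, $Y$ solves a linear equation with bounded forcing, and $D$ is at most a multiple of $1/\|Y\|$.

### 2.3 Challenges at Infinite Depth

For a Ginibre matrix, $\langle x,Vx\rangle$ ranges over roughly $[-\sqrt2,\sqrt2]$ on the sphere. Whether the tokens attract or repel therefore depends on where they are, and their positions depend on $V$. Even a tight cluster spreads out if it drifts into a repulsive region. We have to exclude this at every time, with $d$ fixed.

## 3 MAIN RESULTS

### 3.1 Collapse under a Deterministic Condition

**Condition 1.** For a constant $C_0$, the value matrices and the solution of (1) satisfy the following.

(i) $\sum_h\|V_h\|\le M$, and $\|F_i\|\le\max_h\|y_i^h\|+1/(10T)$ for all $i$ and $t\le T_0$.

(ii) For each $s\in[1,T]$ there are a test vector $w$ with $\|w\|\le1$ and a number $\sigma\ge(\gamma/(2s))^{C_0}$ such that $\min_i\langle w,x_i(0)\rangle\ge\sigma$. Moreover, at every $t\le T_0$ with $\min_i\langle w,x_i(t)\rangle\ge\sigma/2$,
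$$\langle w,F_i\rangle\ge\Big(1-\frac3{10s}\Big)\frac1H\sum_h\langle w,y_i^h\rangle\quad\text{for all }i, \tag{2}$$
$$\|e^{\tau V}x_1(t)\|\ge\sigma e^\tau/4\quad\text{for all }\tau\in[0,s]. \tag{3}$$

(iii) $\|e^{\tau V}\|\le(\log d)^7e^\tau$ for $\tau\in[0,T]$.

(iv) There are $a\in[1-\varepsilon/2,\,1-\varepsilon/4]$ and projections $\Pi_\pm$ that commute with $V$ and sum to $I$, such that for all $t\ge0$,
$$\|e^{tV}\Pi_-\|\le d^{11}e^{at},\qquad\|e^{-tV}\Pi_+\|\le d^{11}e^{-at}.$$

The condition involves the trajectory only up to time $T_0$.

**Theorem 1.** There is $C=C(H,B,\varepsilon,C_0)$ such that, if Condition 1 holds, $d\ge C$ and $\gamma\ge d^{-1/C}$, then
$$\max_{i,j}\|x_i(t)-x_j(t)\|\le(2/\gamma)^Ce^{-(1-\varepsilon)t}\quad\text{for all }t\ge0. \tag{4}$$

The proof is in Appendix B.

### 3.2 Collapse for Random Value Matrices

**Theorem 2.** There is $C=C(H,B,\varepsilon)$ with the following property. Under Assumptions 1 and 2 with $d\ge C$, with probability at least $1-1/d$, the bound (4) holds simultaneously for every $n$, every prompt in $\mathcal X^n$ with margin $\gamma\ge d^{-1/C}$, and all $A_h(\cdot)$ with $\|A_h(t)\|\le B$.

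Three remarks show that the form of this statement is needed.

- *The rate.* When $A_h=0$, the curve in Theorem 3 below satisfies $1-g(t)\ge e^{-2t}$. Hence no exponent larger than $1$ is possible in (4) with a prefactor independent of $d$.
- *A positive margin.* By symmetry, the prompt $(u,-u)$ stays antipodal forever.
- *The exceptional event.* In case (G), $\|V+I\|\le1/2$ has positive probability for every $d$. On this event $\lambda_i\le-1/4$ whenever $D$ is small. Equation (9) below then shows that distinct tokens never collapse.

### 3.3 The Phase-Transition Curve

**Definition 1.** Let $\mu_{kl}=\mathbf 1\{k=l\}$ in cases (G) and (P), and $\mu_{kl}=\int x^{k+l}d\nu$ in case (S). Put $\varphi(t)=\sum_{k,l\ge0}\mu_{kl}t^{k+l}/(k!\,l!)$. Explicitly:

| Values | (G), (P) | Wigner | Wishart | Identity |
|---|---|---|---|---|
| $\varphi(t)$ | $I_0(2t)$ | $I_1(2t)/t$ | $e^t(I_0(t)-I_1(t))$ | $e^{2t}$ |

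Given $\beta_0,\beta_1\in\mathbb R$, let $\theta$ solve $\theta(0)=0$ and
$$\dot\theta=\frac{e^\Delta-1}{e^\Delta+n-1},\qquad \Delta=\frac{n\big(\beta_0\varphi(\theta)+\beta_1\varphi'(\theta)/2\big)}{\varphi(t)+(n-1)\varphi(\theta)}.$$
The right side is smooth and bounded by $1$, so the solution is global and $|\theta(t)|\le t$. Define
$$g(t)=\frac{\varphi(t)-\varphi(\theta(t))}{\varphi(t)+(n-1)\varphi(\theta(t))}.$$

**Theorem 3.** Let Assumption 1 hold, and let the initial tokens be i.i.d. uniform and independent of the values. Let $A_h=A_h^0+\beta_1V$, where the $A_h^0$ are deterministic and
$$\|A_h^0\|,\ |\beta_0|,\ |\beta_1|\le B,\qquad |d^{-1}\operatorname{tr}A_h^0-\beta_0|\le d^{-1/4}.$$
There is $C=C(H,B)$ such that, if $2\le n\le d^{1/C}$, then with probability at least $1-2/d$,
$$|\langle x_i(t),x_j(t)\rangle-g(t)|\le n^C\min\{e^{Ct}d^{-1/4},\,e^{-t}\}\quad\text{for all }t\ge0,\ i\ne j.$$
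In particular, the error is at most $n^Cd^{-1/(4C+4)}$ uniformly in $t$.

The proof is in Appendix E. Random $A_h^0$ that are independent of the values and the prompt are covered by conditioning. We note three special cases.

**Independent matrices.** Let $Q_h,K_h$ be independent Ginibre matrices with entries of variance $1/d$, or let $Q_h^\top K_h$ be Wigner. With probability $1-o(1)$ the hypotheses hold with $\beta_0=\beta_1=0$. Then $\theta\equiv0$, and in cases (G) and (P),
$$g(t)=\frac{I_0(2t)-1}{I_0(2t)+n-1}.$$
The transition occurs at depth $\frac12\log n+\frac14\log\log n+O(1)$, for every fixed $\beta$ and $H$.

**Correlated matrices.** The choice $V=Q^\top K$ with Ginibre $Q,K$ is case (P) with $H=1$, $p=d$, $\beta_0=0$ and $\beta_1=\beta$.

**Identity matrices.** For $Q=K=V=I$ we have $\Delta=\beta(1-g)$. Differentiating $g$ gives
$$\dot g=\frac{2e^{\beta g}(1-g)(1+(n-1)g)}{e^\beta+(n-1)e^{\beta g}},$$
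which is the equation of Geshkovski et al. (2025).

## 4 ANALYSIS OF THE RANDOM VALUE MATRICES

We now verify Condition 1. Call an event *overwhelming* if it fails with probability at most $Ce^{-d^c}$. By Lemma 7, the event $\sum_h\|V_h\|\le M$ is overwhelming, and we include it in all the events below.

### 4.1 Inner Products of Short Words

**Lemma 2.** Assume (G) or (P). Fix a recipe for vectors $v_1,\dots,v_N$ in which each $v_k$ is either deterministic, or equal to $V_hv_j$ or $Vv_j$ for some $j<k$. Let $E$ be their span, and let $E_0$ be the span of the deterministic ones. If $\delta\in(0,1)$ and $N\le c\delta^2d$, then with probability at least $1-Ce^{-c\delta^2d}$, for all $x,x'\in E$, $u\in E_0$ and $h,h'$,
$$\Big|\langle V_hx,V_{h'}x'\rangle-\frac{\mathbf 1\{h=h'\}}H\langle x,x'\rangle\Big|\le\delta\|x\|\|x'\|,\qquad|\langle u,V_hx\rangle|\le\delta\|u\|\|x\|.$$

*Proof.* Apply Gram–Schmidt to $v_1,\dots,v_N$ to obtain orthonormal $e_1,\dots,e_N$. If $v_k$ adds no new direction, choose $e_k$ orthogonal to its predecessors by a fixed rule. Then $e_k$ is a function of $\{V_he_j:j<k,\ h\le H\}$.

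In case (G), reveal the vectors $V_he_k$ in order of $k$. By induction, given the first $k-1$ rounds, the restrictions of the $V_h$ to $\{e_1,\dots,e_{k-1}\}^\perp$ keep their unconditional law. Hence the vectors $\sqrt HV_he_k$ are i.i.d. $\mathcal N(0,I/d)$. Let $W$ be the $d\times HN$ matrix with these columns. By Lemma 7, with the stated probability $\|W^\top W-I\|\le\delta$ and the projection of $W$ onto $E_0$ has norm at most $\delta$. Expanding $x,x'$ in the $e_k$ gives the claim.

In case (P), let $e_{h,1},\dots,e_{h,N}$ be the Gram–Schmidt vectors of $U_he_1,\dots,U_he_N$. In round $k$, reveal the $U_he_k$ and then the $O_he_{h,k}$. Each new direction is determined by the past and is orthogonal to the directions already used for the same matrix. So all revealed vectors are independent Gaussians. Since $p\ge d/H$, each $U_h$ preserves inner products on $E$ up to $(\delta/4)\|x\|\|x'\|$. Apply the argument of case (G), with $\delta/4$, to the columns $\sqrt HO_he_{h,k}$. ∎

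A *word* of length $k$ is a vector $Z_k\cdots Z_1u$ with $u\in\mathcal X$ and letters $Z_j\in\{V_1,\dots,V_H,V\}$. Let $\mathcal K(k,R)$ be the set of linear combinations of words of length at most $k$ whose coefficients have $\ell_1$-norm at most $R$. This set is convex and compact. Define the symmetric function $\omega$ on letters by
$$\omega(V_h,V_{h'})=\mathbf 1\{h=h'\}/H,\qquad\omega(V,V_h)=1/H,\qquad\omega(V,V)=1.$$

**Lemma 3.** Under Assumptions 1 and 2, the following holds on an overwhelming event.

In cases (G) and (P), for all $x\in\mathcal K(3\ell,R)$, $x'\in\mathcal K(3\ell,R')$, $u\in\operatorname{conv}\mathcal X$ and letters $Z,Z'$,
$$\|x\|\le2R,\qquad|\langle Zx,Z'x'\rangle-\omega(Z,Z')\langle x,x'\rangle|\le\xi RR',\qquad|\langle u,Zx\rangle|\le\xi R. \tag{5}$$

In case (S), $\|V\|\le1+\xi$, and for all $u,u'\in\operatorname{conv}\mathcal X$ and $k\le d^{1/20}$,
$$\Big|\langle u,V^ku'\rangle-\langle u,u'\rangle\int x^kd\nu\Big|\le\xi. \tag{6}$$

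*Sketch of Proof.* Apply Lemma 2 to each pair of words and take a union bound. In case (S), use the tridiagonal models instead. See Appendix C.1.

### 4.2 Test Vectors

**Lemma 4.** On the event of Lemma 3, parts (i) and (ii) of Condition 1 hold with an absolute constant $C_0$, for every prompt from $\mathcal X$ with $\gamma\ge d^{-1/C}$ and all $A_h(\cdot)$.

*Sketch of Proof.* In cases (G) and (P), the tokens stay close to $\mathcal K(\ell,d^{1/20})$ until time $T_0$. On this set, a multiple of $\sum_k(1-\eta)^kV^ku_0$ acts as a left eigenvector of $V$ with eigenvalue $1-\eta$. In case (S), we apply to $u_0$ a polynomial in $V$ that concentrates at the upper spectral edge. See Appendix C.2.

### 4.3 Growth and Splitting of the Linear Flow

**Lemma 5.** Part (iii) of Condition 1 holds on an overwhelming event.

**Lemma 6.** Part (iv) of Condition 1 holds with probability at least $1-C/d^2$.

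*Sketch of Proof.* For Lemma 5, split the coordinates into polylogarithmically many blocks and apply Lemma 2 to each. Allen-Zhu et al. (2019) use such a splitting for products of tied matrices. For Lemma 6, an averaging argument finds a vertical line along which the resolvent has a polynomially bounded integral. We split the spectrum along that line. See Appendix D.

### 4.4 Proof of Theorem 2

The events of Lemmas 3, 5 and 6 depend only on $\mathcal X$ and the $V_h$. Their intersection has probability at least $1-1/d$. By Lemma 4, Condition 1 holds on it for all admissible prompts and all $A_h(\cdot)$. Theorem 1 gives (4). ∎

**Discussion of the closest results.** The cone-collapse argument of Geshkovski et al. (2025) follows $\min_i\langle w,x_i\rangle$, and the first step of our proof adapts it. Their argument uses that every $w$ is an eigenvector of $V=I$. Assuming instead that the prompt lies on one side of a leading eigenvector is restrictive, since a uniform prompt does so with probability $2^{1-n}$. Our test vectors are built from the prompt and need no such assumption.

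For untied Gaussian weights, Koubbi et al. (2026) obtain limiting curves on a diffusive time scale, with errors that grow exponentially in the horizon. At high temperature their curve is logistic. Theorem 3 is uniform in time, and it shows that tying the weights changes both the time scale and the curve.

## 5 CONCLUSION

Exponential clustering and its deterministic transition curve persist when the weights of a transformer are random and shared across layers. Our results concern continuous-time, unmasked attention with $\beta\|Q_h^\top K_h\|$ bounded as $d\to\infty$. They do not cover $\beta\asymp\sqrt d$, where independent queries and keys produce random logits of order one. That regime, feed-forward layers and non-Gaussian weights remain open.

## A USEFUL TECHNICAL LEMMAS

**Lemma 7** (Davidson and Szarek, 2001). Let $W\in\mathbb R^{m\times k}$ have i.i.d. standard Gaussian entries. With probability at least $1-2e^{-b^2/2}$, every unit vector $x$ satisfies $\big|\|Wx\|-\sqrt m\big|\le\sqrt k+b$. In case (S), $\mathbb P(\|V\|>1+\delta)\le2e^{-c\delta^2d}$ for $\delta\in(0,1)$.

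**Lemma 8** (Dumitriu and Edelman, 2002). For a fixed unit vector $u$, the sequence $(\langle u,V^ku\rangle)_{k\ge0}$ has the law of $((J^k)_{11})_{k\ge0}$, where $J$ is the following symmetric tridiagonal matrix.

- Wigner: the entries $J_{jj}\sim\mathcal N(0,1/(2d))$ and $J_{j,j+1}\sim\chi_{d-j}/(2\sqrt d)$ are independent.
- Wishart: $J=LL^\top/(4d)$, where $L$ is lower bidiagonal with independent entries $L_{jj}\sim\chi_{d-j+1}$ and $L_{j+1,j}\sim\chi_{d-j}$.

The entrywise limit $J_\infty$ is the Jacobi matrix of $\nu$. It has norm $1$, and $(J_\infty^k)_{11}=\int x^kd\nu$.

**Lemma 9** (Meckes, 2019, Chapter 5). Let $O$ be Haar distributed on $SO(d)$, and let $\phi$ be $1$-Lipschitz in the Frobenius norm. Then $\mathbb P(|\phi(O)-\mathbb E\phi(O)|>b)\le2e^{-cdb^2}$.

We also use the elementary bound
$$\sum_{k>\ell}b^k/k!\le2^{-\ell}e^{2b}\qquad(b\ge0). \tag{7}$$
Since $\ell\ge\log^4d$, the number $2^{-\ell/2}e^{CT}$ is smaller than any fixed power of $1/d$.

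## B PROOFS FOR SECTIONS 2.2 AND 3.1

### B.1 Proof of Lemma 1

For $\|x\|\le1$, let $a_j(x)$ be the softmax weights of the logits $x^\top A_hx_j$, and put $y(x)=\sum_ja_j(x)x_j$. Then
$$\kappa/n\le a_j(x)\le1/(\kappa n). \tag{8}$$

(i) We have $1-\|y\|^2=\sum_ja_j\|x_j-y\|^2\ge\kappa v$.

(ii) The Jacobian of $y(\cdot)$ is $\Sigma A_h^\top$, where $\Sigma$ is the covariance of the tokens under the weights $a_j(x)$. By (8), $\|\Sigma\|\le\sum_ja_j\|x_j-\bar x\|^2\le v/\kappa$. Hence $\|F_i-F_j\|\le MB\kappa^{-1}v\|x_i-x_j\|$.

Put $u=x_i-x_j$. Since $\langle u,x_i\rangle=-\langle u,x_j\rangle=\|u\|^2/2$,
$$\Big|\frac12\frac d{dt}\|u\|^2+\frac{\lambda_i+\lambda_j}2\|u\|^2\Big|=|\langle u,F_i-F_j\rangle|\le Cv\|u\|^2. \tag{9}$$
Grönwall's inequality gives (ii).

(iii) All $y_i^h$ lie in the convex hull of the tokens, which has diameter $D$. So $\|F_i\|\le M$ and $\|F_i-F_j\|\le MD$, which gives $|\lambda_i-\lambda_j|\le2MD$. Insert $\lambda_i\ge\lambda_1-2MD$ and $v\le D^2\le2D$ into (ii).

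(iv) We have $\dot Y=rF_1=VY+r\sum_hV_h(y_1^h-x_1)$. ∎

### B.2 Proof of Theorem 1

**(1) The tokens stay on the positive side of each test vector.** Fix $s\in[1,T]$ with its $w$ and $\sigma$. Put $\eta=1/(10s)$, $\zeta_i=\langle w,x_i\rangle$, $\zeta_{\min}=\min_i\zeta_i$ and $\lambda_{\max}=\max_i\lambda_i$. Condition 1(i) and Lemma 1(i) give
$$\lambda_{\max}\le1+\eta-\kappa v/2\quad\text{on }[0,T_0]. \tag{10}$$
As long as $t\le T_0$ and $\zeta_{\min}\ge\sigma/2$, inequality (2) gives
$$\frac d{dt}\log\zeta_i\ge\frac{1-3\eta}{H\zeta_i}\sum_{h,j}a_{ij}^h\zeta_j-\lambda_i. \tag{11}$$
The function $\zeta_{\min}$ is Lipschitz, and almost everywhere its derivative is that of a minimizing $\zeta_i$. Therefore
$$\frac d{dt}\log\zeta_{\min}\ge1-3\eta-\lambda_{\max}\ge-4\eta. \tag{12}$$
Since $e^{-4\eta s}=e^{-0.4}>1/2$, continuity shows that $\zeta_{\min}\ge\sigma/2$ on all of $[0,\min(s,T_0)]$.

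**(2) Collapse up to time $T_0$.** Let $s\le T_0$ and $\Lambda=\log(2s/\gamma)\ge\log2$. Each $\zeta_i$ starts at or above $\sigma$ and never exceeds $1$. So $\log\zeta_i$ and $\log\zeta_{\min}$ exceed their initial values by at most $C_0\Lambda$. Integrating the first inequality in (12), and then using (10), we get
$$\int_0^s\lambda_{\max}\ge s-C\Lambda,\qquad\int_0^sv\le C\Lambda. \tag{13}$$

Let $t\le s$. The first term on the right of (11) is nonnegative, so $\int_0^t\lambda_i\ge-C_0\Lambda$ for every $i$. By (8) and Cauchy–Schwarz, the average of that term over $i$ is at least
$$(1-3\eta)\kappa\Big(\frac1n\sum_j\zeta_j\Big)\Big(\frac1n\sum_i\frac1{\zeta_i}\Big)\ge\frac\kappa2.$$
Hence some index $j$, which may depend on $t$, has $\int_0^t\lambda_j\ge\kappa t/2-C_0\Lambda$.

Apply Lemma 1(ii) to all pairs $(i,j)$ with this $j$. Together with (13), this gives $D(t)\le\min\{2,\,4e^{C\Lambda-\kappa t/4}\}$. Integrating yields $\int_0^sD\le C\Lambda$. Then Lemma 1(iii) and (13) give $\int_0^s\lambda_1\ge s-C\Lambda$. We conclude that for every $s\in[1,T_0]$,
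$$\int_0^sD\le C\log\frac{2s}\gamma,\qquad r(s)\ge\Big(\frac\gamma{2s}\Big)^Ce^s,\qquad D(s)\le\Big(\frac{2s}\gamma\Big)^Ce^{-s}. \tag{14}$$
Since $D\le2$ always, this proves (4) on $[0,T_0]$.

**(3) Growth up to time $T_1=T_0+T$.** Let $t_*=\sup\{t\ge T_0:\int_{T_0}^tD\le1\}$, and put $\Phi=(\gamma^{-1}\log d)^{C_1}$. If $C_1$ is large enough, the following hold.

- $r(T_0)\ge e^{T_0}/\Phi$, by (14).
- $rD\le\Phi$ and $\|f\|\le\Phi$ on $[0,t_*)$, by (14) and Lemma 1(iii)–(iv).
- $\|e^{\tau V}\|\le\Phi e^\tau$ for $\tau\le T$, by Condition 1(iii).
- $\|e^{\tau V}x_1(T_0)\|\ge e^\tau/\Phi$ for $\tau\le T$, by step (1) with $s=T$ and inequality (3).

Recall that $e^{T_0}=d^{1/(40M)}$. Choose the constant in the theorem so large that $\Phi\ge10$ and $\Phi^{10}\le e^{T_0}$. For $\tau\le T$ with $T_0+\tau<t_*$, Duhamel's formula for $Y$ gives
$$r(T_0+\tau)\ge\frac{e^{T_0+\tau}}{\Phi^2}-\Phi^2e^\tau\ge\frac{e^{T_0+\tau}}{\Phi^3}. \tag{15}$$

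**(4) Growth after time $T_1$.** Suppose $t_*>T_1$. We use the variation-of-constants formulas for an exponential dichotomy (Coppel, 1978). Since $a\ge1/2$, Duhamel's formula from time $0$ gives
$$\|\Pi_-Y(T_1)\|\le d^{11}e^{aT_1}(1+2\Phi).$$
For $t\in[T_1,t_*)$, solving the equation backward gives
$$\Pi_+Y(T_1)=e^{-(t-T_1)V}\Pi_+Y(t)-\int_{T_1}^te^{-(\tau-T_1)V}\Pi_+f(\tau)\,d\tau,$$
and so $\|\Pi_+Y(T_1)\|\le d^{11}\big(e^{-a(t-T_1)}r(t)+2\Phi\big)$. Adding the two bounds,
$$r(T_1)\le d^{11}e^{aT_1}\big(e^{-at}r(t)+5\Phi\big).$$
On the other hand, $e^{(1-a)T_1}\ge e^{\varepsilon T/4}\ge6d^{12}$ and $\Phi^4\le d$. So (15) gives $r(T_1)\ge6d^{11}\Phi e^{aT_1}$. It follows that $r(t)\ge e^{at}$ on $[T_1,t_*)$.

**(5) Closing the argument.** By steps (3) and (4), $D(t)\le\Phi^4e^{-at}$ on $[T_0,t_*)$. Hence $\int_{T_0}^{t_*}D\le2\Phi^4e^{-T_0/2}\le1/5$, which forces $t_*=\infty$. For $t\ge T_0$ we have $\log d\le40Mt$, and therefore
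$$D(t)\le(40Mt/\gamma)^{4C_1}e^{-(1-\varepsilon/2)t}\le(2/\gamma)^Ce^{-(1-\varepsilon)t}.\qquad∎$$

## C PROOFS FOR SECTIONS 4.1 AND 4.2

### C.1 Proof of Lemma 3

**Cases (G) and (P).** Take two words of length at most $3\ell$. Apply Lemma 2 with $\delta=d^{-1/3}$ to the at most $6\ell+2$ vectors produced in forming them. There are at most $\exp(2d^{1/4}+C\ell)$ pairs, and each fails with probability at most $Ce^{-cd^{1/3}}$. So all pairs succeed on an overwhelming event.

On this event, each letter multiplies the squared norm of a word by at most $1+H^2\delta$. Thus all these words have norm at most $2$. Writing $V=\sum_hV_h$, the last two bounds in (5) hold for single words and $u\in\mathcal X$, with error $4H^2\delta\le\xi$. Bilinearity gives (5).

**Case (S).** There is nothing to prove for $V=I$. Otherwise the norm bound is Lemma 7. Fix a unit vector $u$ and use Lemma 8. For $k\le d^{1/20}$, the entry $(J^k)_{11}$ depends only on the top-left corner of $J$ of size $\lceil d^{1/20}\rceil$.

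By Gaussian concentration, with probability at least $1-Cde^{-cd^{1/3}}$, all entries of this corner are within $Cd^{-1/3}$ of those of $J_\infty$. Both corners are tridiagonal, so they are also within $Cd^{-1/3}$ in operator norm. Hence
$$\Big|\langle u,V^ku\rangle-\int x^kd\nu\Big|\le(1+Cd^{-1/3})^k-1\le\xi.$$
Take a union bound over the normalizations of the nonzero vectors $u\pm u'$ with $u,u'\in\mathcal X$. Polarization and bilinearity give (6). ∎

### C.2 Proof of Lemma 4

Fix $s\in[1,T]$ and let $\eta=1/(10s)$. By taking the constant in $\gamma\ge d^{-1/C}$ large, we may assume that $\eta\gamma$ exceeds any prescribed negative power of $d$.

**Cases (G) and (P).**

*Approximation by words.* Regard $a_{ij}^h(t)$ and $\lambda_i(t)$ as given functions. Then (1) is linear, and $x_i=\sum_{k\ge0}x_i^{(k)}$, where $x_i^{(0)}=x_i(0)$ and
$$x_i^{(k+1)}(t)=\int_0^t\Big(\sum_hV_h\sum_ja_{ij}^hx_j^{(k)}-\lambda_ix_i^{(k)}\Big).$$
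Let $b_k=(2Mt)^k/k!$. Since $|\lambda_i|\le M$ and $H\le M$, induction gives $x_i^{(k)}(t)\in\mathcal K(k,b_k)$ and $\|x_i^{(k)}(t)\|\le b_k$.

Put $R=e^{2MT_0}=d^{1/20}$ and $\rho=2^{-\ell/2}$. By (7), for $t\le T_0$ every $x_i(t)$ is within $\rho$ of $\mathcal K(\ell,R)$. By convexity, so is every $y_i^h(t)$.

*Part (i).* By (5),
$$\|F_i\|^2\le\frac1H\sum_h\|y_i^h\|^2+H^2\xi R^2+C\rho.$$
Since $\xi R^2=d^{-3/20}$, part (i) follows.

*Part (ii).* Define
$$w=\frac\eta2\sum_{k=0}^\ell(1-\eta)^kV^ku_0,\qquad\sigma=\frac{\eta\gamma^2}4\ge\Big(\frac\gamma{2s}\Big)^6.$$
Then $w\in\mathcal K(\ell,1/2)$, so $\|w\|\le1$. Telescoping gives
$$w=\frac\eta2u_0+(1-\eta)Vw+w',\qquad\|w'\|\le\eta(1-\eta)^{\ell+1}\le\frac1d.$$
We use this identity together with (5). First, $\langle w,x_i(0)\rangle\ge\eta\gamma^2/2-\xi\ge\sigma$. Second, for every $x\in\mathcal K(2\ell,R)$ and every letter $Z$,
$$|\langle w,Zx\rangle-(1-\eta)\,\omega(V,Z)\langle w,x\rangle|\le\xi R=d^{-1/5}. \tag{16}$$

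Now let $t\le T_0$ and $\min_i\langle w,x_i(t)\rangle\ge\sigma/2$. Then $\langle w,y_i^h\rangle\ge\sigma/2$ too. By (16) with $Z=V_h$,
$$\langle w,F_i\rangle\ge\frac{1-\eta}H\sum_h\langle w,y_i^h\rangle-Hd^{-1/5}-C\rho.$$
The error is at most $\eta\sigma$, which gives (2).

Let $x\in\mathcal K(\ell,R)$ be within $\rho$ of $x_1(t)$. Iterating (16) with $Z=V$ gives
$$|\langle w,V^kx\rangle-(1-\eta)^k\langle w,x\rangle|\le kd^{-1/5}\qquad(k\le\ell).$$
Sum these with weights $\tau^k/k!$, where $\tau\le s$. By (7), the series tails and the replacement of $x$ by $x_1(t)$ cost at most $1/d$ in total. Hence
$$\langle w,e^{\tau V}x_1(t)\rangle\ge e^{(1-\eta)\tau}\frac\sigma2-\Big(Td^{-1/5}+\frac1d\Big)e^\tau\ge\frac\sigma4e^\tau,$$
where we used $\eta\tau\le1/10$. This gives (3).

**Case (S).** Part (i) follows from $\|V\|\le1+\xi$. For part (ii), it suffices to find $w$ and $\sigma\ge(\gamma/(2s))^{C_0}$ with
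$$\|w\|\le1,\qquad\min_i\langle w,x_i(0)\rangle\ge\sigma,\qquad\|Vw-w\|\le\eta\sigma. \tag{17}$$
Indeed, symmetry of $V$ then gives $\langle w,Vy\rangle\ge\langle w,y\rangle-\eta\sigma$ for $\|y\|\le1$, which implies (2). For $\tau\le s$ we also have
$$\|e^{\tau V}w-e^\tau w\|=\Big\|\int_0^\tau e^{\tau-b}e^{bV}(Vw-w)\,db\Big\|\le2\tau\eta\sigma e^\tau\le\frac\sigma5e^\tau,$$
which implies (3).

For $V=I$, take $w=u_0$ and $\sigma=\gamma^2$. Otherwise let $q(x)=(1+x)/2$ and $w=q(V)^mu_0$. The density of $\nu$ is comparable to $\sqrt{1-x}$ on $[1/2,1]$, and $0\le q(x)\le e^{-(1-x)/2}$ on $[-1,1]$. Therefore
$$\int q^md\nu\ge c_2m^{-3/2},\qquad\int(1-x)^2q^{2m}d\nu\le C_2m^{-7/2},$$
with absolute constants. The coefficients of $q^m$ have $\ell_1$-norm $1$, and those of $(1-x)^2q^{2m}$ have $\ell_1$-norm at most $4$. If $2m+2\le d^{1/20}$, then (6) gives
$$\|w\|^2\le\int q^2d\nu+\xi\le1,\qquad\langle w,x_i(0)\rangle\ge c_2\gamma^2m^{-3/2}-\xi,\qquad\|Vw-w\|^2\le C_2m^{-7/2}+4\xi.$$
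Take $m=\lceil C_3(\eta\gamma^2)^{-4}\rceil$ and $\sigma=c_2\gamma^2m^{-3/2}/2$. For a large absolute constant $C_3$, we have $\sqrt{C_2}\,m^{-7/4}\le\eta\sigma/2$. By the assumption on $\eta\gamma$, we also have $2m+2\le d^{1/20}$ and $2\sqrt\xi\le\eta\sigma/2$. So (17) holds. Finally, $\sigma\ge c\eta^6\gamma^{14}\ge(\gamma/(2s))^{C_0}$. ∎

## D PROOFS FOR SECTION 4.3

In case (S), Lemma 5 follows from $\|V\|\le1+\xi$. Lemma 6 holds with $a=1-\varepsilon/2$ and the orthogonal spectral projections for $(a,\infty)$ and $(-\infty,a]$. We now assume (G) or (P).

### D.1 Proof of Lemma 5

Partition the coordinates into at most $C\ell^3$ blocks, each of size at most $cd/\ell^3$. For each block, apply Lemma 2 with $\delta=1/\ell$ to the vectors $V^ke$, where $k\le\ell$ and $e$ ranges over the coordinate vectors of the block. On an overwhelming event, every $x$ supported in one block satisfies
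$$\|V^kx\|^2\le(1+H^2/\ell)^k\|x\|^2\le e^{H^2}\|x\|^2\qquad(k\le\ell).$$
Summing over blocks and using Cauchy–Schwarz gives $\|V^k\|\le C\ell^{3/2}$ for $k\le\ell$. By (7), for $\tau\le T$,
$$\|e^{\tau V}\|\le C\ell^{3/2}e^\tau+2^{-\ell}e^{2MT}\le(\log d)^7e^\tau.\qquad∎$$

### D.2 Proof of Lemma 6

**(1) A resolvent tail bound.** This is a crude form of an estimate of Sankar et al. (2006). Let $W\in\mathbb R^{d\times d}$ have independent Gaussian columns with covariance at least $\alpha^2I$. We claim that
$$\mathbb P\big(\|(z-W)^{-1}\|>b\big)\le\frac{2d^{3/2}}{\alpha b}\qquad(z\in\mathbb C,\ b>0). \tag{18}$$
The norm of the $j$-th row of the inverse is the reciprocal of the distance from the $j$-th column of $z-W$ to the span of the others. If the inverse has norm above $b$, one of these distances is below $\sqrt d/b$.

Condition on the other columns, and take a complex unit vector orthogonal to them. Its real or imaginary part has norm at least $1/\sqrt2$. So the real or imaginary part of its inner product with column $j$ is Gaussian with standard deviation at least $\alpha/\sqrt2$. This variable lies in $[-\sqrt d/b,\sqrt d/b]$ with probability at most $2\sqrt d/(\alpha b)$. A union bound over $j$ proves (18).

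In case (G), (18) applies to $V$ with $\alpha=d^{-1/2}$. In case (P), let $O=[O_1,\dots,O_H]$, which has $Hp\ge d$ columns. Apply (18) with $z=0$ to its first $d$ columns. This gives $OO^\top\succeq d^{-8}I$ with probability at least $1-C/d^2$. Given such an $O$, the columns of $V$ are independent Gaussians with covariance $OO^\top/p\succeq d^{-9}I$. In both cases, conditionally on $O$ where needed,
$$\mathbb P\big(\|(z-V)^{-1}\|>b\big)\le2d^6/b.$$

**(2) A good vertical line.** Let $\Psi(z)=\min\{\|(z-V)^{-1}\|,\,e^{d^2}\}$. Integrating the tail bound gives $\mathbb E\Psi(z)\le3d^8$. By Markov's inequality, with probability at least $1-C/d^2$,
$$\int_0^1\int_{-2M}^{2M}\Psi(a+\mathrm iy)\,dy\,da\le d^{10}.$$
The numbers within $d^{-2}$ of the real part of an eigenvalue form a set of measure at most $2/d\le\varepsilon/8$. Hence some $a\in[1-\varepsilon/2,1-\varepsilon/4]$ lies outside this set and satisfies
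$$\int_{-2M}^{2M}\Psi(a+\mathrm iy)\,dy\le8d^{10}/\varepsilon.$$
On this segment,
$$\|(z-V)^{-1}\|\le\frac{\|z-V\|^{d-1}}{|\det(z-V)|}\le(4Md^2)^d\le e^{d^2}.$$
So $\Psi$ equals the resolvent norm there.

**(3) The projections.** The segment cuts the square $[-2M,2M]^2\subset\mathbb C$ into two rectangles. Let $\Gamma_-$ and $\Gamma_+$ be the boundaries of the left and right ones, and let $\Pi_\pm$ be their Riesz projections. Then
$$e^{\pm tV}\Pi_\mp=\frac1{2\pi\mathrm i}\oint_{\Gamma_\mp}e^{\pm tz}(z-V)^{-1}dz.$$
On $\Gamma_\mp$ we have $|e^{\pm tz}|\le e^{\pm at}$. On the boundary of the square, the resolvent has norm at most $1/M$. Each integral is therefore bounded by $Cd^{10}e^{\pm at}\le d^{11}e^{\pm at}$. ∎

## E PROOF FOR SECTION 3.3

### E.1 Proof of Theorem 3

Write $u_i=x_i(0)$ and $\bar u=\frac1n\sum_iu_i$, and take $\mathcal X=\{u_1,\dots,u_n\}$.

**(1) Moment estimates.** On an overwhelming event, $|\langle u_i,u_j\rangle|\le\xi$ for $i\ne j$, and the conclusions of Lemma 3 hold. In cases (G) and (P), use (5) to remove one factor $V$ from each side at a time. In case (S), use (6). In all cases, for $k,l\le\ell+1$,
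$$|\langle V^ku_i,V^lu_j\rangle-\mu_{kl}\mathbf 1\{i=j\}|\le C(k+l+1)\xi. \tag{19}$$

The law of $(V,u_1,\dots,u_n)$ is unchanged if we replace it by $(OVO^\top,Ou_1,\dots,Ou_n)$, where $O$ is an independent Haar rotation. For fixed $x,x'$, the function $O\mapsto\langle Ox,A_h^0Ox'\rangle$ is $2B\|x\|\|x'\|$-Lipschitz and has mean $d^{-1}\operatorname{tr}(A_h^0)\langle x,x'\rangle$. Also $\|V^ku_i\|\le2$. By Lemma 9 and a union bound, on an overwhelming event,
$$|\langle V^ku_i,A_h^0V^lu_j\rangle-\beta_0\langle V^ku_i,V^lu_j\rangle|\le C\xi\qquad(k,l\le\ell+1). \tag{20}$$

**(2) An approximate solution.** Define
$$X_i(t)=e^{tV}\bar u+e^{\theta(t)V}(u_i-\bar u),\qquad\hat a_{ij}=\dot\theta\,\mathbf 1\{i=j\}+\frac{1-\dot\theta}n.$$
Then $X_i(0)=u_i$, and differentiation gives the exact identity
$$\dot X_i=V\sum_j\hat a_{ij}X_j. \tag{21}$$
By the equation for $\theta$, the row $(\hat a_{ij})_j$ is the softmax of $(\Delta\mathbf 1\{i=j\})_j$.

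Let $\delta(t)=n\xi e^{3t}$, and consider the times at which $\delta(t)\le c$ for a small constant $c$. These times are at most $\log d$. Expand the exponentials and use (19), (20), (7) and $|\theta|\le t$. Up to errors of size $C\xi e^{3t}$,
$$\begin{aligned}
\langle X_i,X_j\rangle&\approx\frac{\varphi(t)-\varphi(\theta)}n+\mathbf 1\{i=j\}\,\varphi(\theta),\\
\langle X_i,VX_j\rangle&\approx\frac{\varphi'(t)-\varphi'(\theta)}{2n}+\mathbf 1\{i=j\}\,\frac{\varphi'(\theta)}2,\\
\langle X_i,A_h^0X_j\rangle&\approx\beta_0\langle X_i,X_j\rangle.
\end{aligned}$$
The cross terms between $\bar u$ and $u_j-\bar u$ vanish to leading order, because their coefficient vectors in $\mathbb R^n$ are orthogonal.

Put $\psi=(\varphi(t)+(n-1)\varphi(\theta))/n$. Since $\varphi>0$ everywhere and $\varphi(t)\ge1$ for $t\ge0$, we have $\psi\ge1/n$. Hence $\|X_i\|^2=\psi(1+O(\delta))$. The unit vectors $\hat x_i=X_i/\|X_i\|$ therefore satisfy
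$$\langle\hat x_i,\hat x_j\rangle=g(t)+O(\delta)\quad(i\ne j),\qquad\hat x_i^\top A_h\hat x_j=b(t)+\Delta\mathbf 1\{i=j\}+O(\delta),$$
where $b(t)$ does not depend on $i,j,h$.

Softmax is Lipschitz from $\ell_\infty$ to $\ell_1$. So at the configuration $\hat x$, each attention row of each head is within $O(\delta)$ of $(\hat a_{ij})_j$ in $\ell_1$. By (21),
$$\dot{\hat x}_i=(I-\hat x_i\hat x_i^\top)\,V\sum_j\hat a_{ij}\frac{\|X_j\|}{\|X_i\|}\hat x_j.$$
Thus $\hat x$ solves (1) up to an error of $O(\delta)$ in each token.

**(3) Short times.** We have $\|A_h\|\le B(1+M)$. So the vector field of (1) is $C$-Lipschitz on $(\mathbb S^{d-1})^n$ in the norm $\max_i\|\cdot\|$. Grönwall's inequality gives $\max_i\|x_i(t)-\hat x_i(t)\|\le Cn\xi e^{Ct}$. Therefore, for $i\neq j$,
$$|\langle x_i(t),x_j(t)\rangle-g(t)|\le Cne^{Ct}d^{-1/4}. \tag{22}$$
When $\delta(t)>c$, this bound is trivial because $|g|\le1$. So it holds for all $t\ge0$.

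**(4) Long times.** Every convex combination of the $u_i$ has squared norm at least $1/n-\xi\ge1/(2n)$. Hence $\gamma\ge(2n)^{-1/2}$. Apply Theorem 2 conditionally on the prompt, with $\varepsilon=1/2$ and with $B(1+M)$ in place of $B$. It gives
$$1-\langle x_i(t),x_j(t)\rangle=\tfrac12\|x_i(t)-x_j(t)\|^2\le n^Ce^{-t}. \tag{23}$$
The bounds (22) and (23) hold together with probability at least $1-2/d$.

The curve $g$ does not depend on $d$. Fix $n$ and $t$, take $A_h^0=\beta_0I$, and let $d\to\infty$ in (22) and (23). This shows $0\le1-g(t)\le n^Ce^{-t}$. Returning to the original $d$ and $A_h^0$, inequality (23) now gives $|\langle x_i(t),x_j(t)\rangle-g(t)|\le n^Ce^{-t}$. Together with (22) and $n\ge2$, this proves the theorem. ∎
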